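\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[linesnumbered, vlined, ruled]{algorithm2e}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\Dual{\textsc{Dual}}
\def\DualEnum{\textsc{DualEnum}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\LL{\mathcal{L}}
\def\PP{\mathcal{P}}
\DeclareMathOperator{\guard}{\mathbf{guard}}

\begin{document}

\title{Dualization in lattices given by implicational bases:\\ independent implications and a digraph dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
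\maketitle

\begin{abstract}
Dualization in a lattice given by an implicational base is known to be quasi-polynomial when all premises have size one, and co{\sf NP}-complete when premises of size two are allowed.
We study where this change occurs.
The \emph{skeleton} of a base is the digraph of dependencies between the conclusions of its implications with premises of size at least two.
For every class of skeletons closed under subgraphs, we prove that the problem is quasi-polynomial if directed walks in the class visit a bounded number of vertices, and co{\sf NP}-complete otherwise.
Our algorithm applies more widely.
It runs in time $N^{O(ks^2\log N)}$, where $N$ is the size of the input and output, whenever at most $k$ implications along a walk are independent and a cover of the lattice adds at most $s$ vertices of the skeleton.
This includes all convex geometries given by bases of bounded independent-width.
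Neither of the two bounds suffices alone.
In particular the problem is co{\sf NP}-complete for independent-width one, so that a theorem of Defrain and Nourine is false unless {\sf NP} has quasi-polynomial time algorithms.

\vskip5pt\noindent{\bf Keywords:} lattice dualization, implicational base, convex geometry, independent-width, complexity dichotomy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monotone property on a finite lattice is described by either of two antichains: the maximal elements where it fails, and the minimal elements where it holds.
Dualization is the task of computing the second from the first (\DualEnum{}), or of checking that two given antichains match (\Dual{}).
In Boolean lattices it amounts to listing the minimal transversals of a hypergraph, a problem with many applications in logic, databases and data mining~\cite{EMG08}.
Fredman and Khachiyan solved that case in time $N^{o(\log N)}$, where $N$ is the combined size of the input and output~\cite{FK96}; see~\cite{MBD26} for a recent improvement.
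Quasi-polynomial time is the natural goal, since Kobayashi, Kurita and Wasa gave a quasi-polynomial lower bound under the Exponential Time Hypothesis (ETH)~\cite{KKW26}.

A general lattice can be given by an \emph{implicational base}, a set of rules $A\to b$ whose closed sets are the elements of the lattice.
Building on~\cite{KSS00}, Babin and Kuznetsov showed that \Dual{} is then co{\sf NP}-complete~\cite{BK17}.
Defrain and Nourine showed that premises of size two are enough for this~\cite{DN20}, whereas Elbassioni gave a quasi-polynomial algorithm for premises of size one, that is, for distributive lattices~\cite{Elb22}.
Other positive results concern products of lattices of bounded width~\cite{Elb09}, or antichains of a special form~\cite{DNV21,NV21,DOV25}.

Defrain and Nourine proposed two ways of going beyond premises of size one.
The first is to bound the \emph{independent-width}, the largest number of implications none of whose conclusions follows from the premises of the others.
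They state that this gives an output quasi-polynomial algorithm~\cite[Theorem~4.7]{DN20}.
The second is to restrict the \emph{implication-graph}, which has an arc from each element of a premise to its conclusion.
They asked about acyclic bases and, more generally, about convex geometries.
A recent construction of Babin shows that \Dual{} is co{\sf NP}-complete for acyclic bases with premises of size three~\cite[Lemma~5.1]{Bab26}.
We pursue both directions, starting with a negative result.

\begin{theorem}\label{thm:hard}
\Dual{} is co{\sf NP}-complete for implicational bases of independent-width one whose premises have size at most two.
\end{theorem}

Thus \cite[Theorem~4.7]{DN20} is false unless every problem in {\sf NP} can be solved in quasi-polynomial time.
The counting bound behind it is false unconditionally, as we explain in Section~\ref{sec:hard}.

Our main result is that independence does lead to an algorithm once a second parameter is bounded.
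Call an implication \emph{compound} if its premise has at least two elements, and let $Y$ be the set of conclusions of compound implications.
The \emph{stride} of a base is the largest number of elements of $Y$ gained in passing from a closed set to a closed set that covers it.
We also need much less than bounded independent-width.
The \emph{independent-depth} is defined like the independent-width, but counts only compound implications whose conclusions lie on a single directed walk of the implication-graph.

\begin{theorem}\label{thm:main}
There is an algorithm that, given integers $k,s\geq 1$, solves \Dual{} and \DualEnum{} in time $N^{O(ks^2\log N)}$ for all implicational bases of independent-depth at most $k$ and stride at most~$s$.
\end{theorem}

The premises may be of any size, and the implication-graph may have cycles and long paths.
Both parameters are zero when all premises have size one, so we recover the quasi-polynomial solvability of the distributive case, with a larger exponent than in~\cite{Elb22}.
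Every base of a convex geometry has stride at most one.
Hence convex geometries given by bases of independent-width $k$ are dualized in time $N^{O(k\log N)}$.
The problem is co{\sf NP}-complete if one parameter equals one and the other is unbounded.
Under ETH, the factor $k$ cannot be replaced by $k^{1-\varepsilon}$ (Corollary~\ref{cor:eth}).

The same method classifies the restrictions on the part of the implication-graph that involves $Y$.
The \emph{skeleton} of a base is the digraph on $Y$ obtained from the implication-graph by bypassing all other elements.
The \emph{span} of a digraph is the largest number of distinct vertices on a directed walk.

\begin{theorem}\label{thm:dichotomy}
Let $\D$ be a class of digraphs closed under subgraphs, and consider the implicational bases whose skeleton belongs to $\D$.
\begin{enumerate}
\item If every member of $\D$ has span at most $w$, where $w\geq 1$, then \Dual{} and \DualEnum{} can be solved for these bases in time $N^{O(w\log N)}$.
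\item If the span is unbounded on $\D$, then \Dual{} is co{\sf NP}-complete for these bases, even with premises of size at most two.
\end{enumerate}
\end{theorem}

Our search procedure adapts the majority argument that Boros and Makino used for hypergraphs~\cite{BM09}.
The main new ingredient is Lemma~\ref{lem:blocking}: if the search cannot make progress, then the input antichain itself yields a large independent set of implications.
Our reductions extend those of~\cite{Bab26} and~\cite{DN20}.

Section~\ref{sec:prelim} contains the definitions.
Sections~\ref{sec:hard}, \ref{sec:main} and~\ref{sec:dichotomy} are devoted to the three theorems, in that order, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Sets and digraphs are finite, and walks and paths are directed.
We write $[n]=\{1,\dots,n\}$ and $U+x=U\cup\{x\}$.
A set of pairwise non-adjacent vertices of a graph is called \emph{stable}.

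An \emph{implicational base} $(X,\Sigma)$ consists of a ground set $X$ and a set $\Sigma$ of implications $A\to b$, with \emph{premise} $A\subseteq X$ and \emph{conclusion} $b\in X$.
Its \emph{dimension} is the maximum size of a premise.
A set is \emph{closed} if it contains the conclusion of every implication whose premise it contains.
We write $\phi(U)$ for the least closed superset of $U$, and $\LL(\Sigma)$ for the lattice of closed sets.
A closed set $C'$ \emph{covers} a closed set $C$ if $C\subsetneq C'$ and no closed set lies strictly between them.
Up to the convention that $\emptyset$ is closed, \emph{convex geometries} are the closure systems in which $|C'\setminus C|=1$ for every cover~\cite{EJ85}.

Let $\B^+$ and $\B^-$ be families of closed sets.
We call them \emph{separated} if no member of $\B^-$ is contained in a member of $\B^+$.
A \emph{witness} is a closed set that is contained in no member of $\B^+$ and contains no member of $\B^-$.
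Two antichains $\B^+,\B^-$ are \emph{dual} if they are separated and have no witness.
Equivalently, $\B^-$ consists of the minimal closed sets that are contained in no member of $\B^+$.
We consider the following problems.

\medskip
\begin{tabular}{ll}
\multicolumn{2}{l}{\Dual{}}\\
\textbf{Input:} & A base $(X,\Sigma)$ and antichains $\B^+,\B^-$ of $\LL(\Sigma)$.\\
\textbf{Question:} & Is $\B^-$ dual to $\B^+$?\\[6pt]
\multicolumn{2}{l}{\DualEnum{}}\\
\textbf{Input:} & A base $(X,\Sigma)$ and an antichain $\B^+$ of $\LL(\Sigma)$.\\
\textbf{Output:} & The antichain $\B^-$ dual to $\B^+$.
\end{tabular}
\medskip

Throughout, $N=|X|+|\Sigma|+|\B^+|+|\B^-|$.
Separation can be tested and a witness can be verified in polynomial time, so \Dual{} is in co{\sf NP}.
An algorithm for \DualEnum{} that is polynomial or quasi-polynomial in $N$ gives one for \Dual{}: stop it when it exceeds its time bound, and otherwise compare its output with $\B^-$.
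When a problem is restricted to a class of bases, membership in the class is assumed and need not be tested.

An implication is \emph{compound} if its premise has at least two elements, and \emph{simple} otherwise.
We denote by $Y$ the set of conclusions of compound implications, and by $\psi(x)$ the closure of $\{x\}$ under the simple implications.
The union of two sets closed under the simple implications is again closed under them.

The \emph{implication-graph} $G(\Sigma)$ has vertex set $X$ and an arc $(x,b)$ whenever $x\in A$ for some $A\to b$ in $\Sigma$.
Following~\cite{DN20}, distinct implications $A_1\to b_1,\dots,A_k\to b_k$ are \emph{independent} if
\[
b_i\notin\phi\Big(\bigcup_{j\neq i}A_j\Big)\quad\text{for every } i\in[k],
\]
and the \emph{independent-width} of $\Sigma$ is the maximum number of independent implications.
Independent implications have distinct conclusions.

\begin{definition}
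Let $(X,\Sigma)$ be an implicational base.
\begin{itemize}
\item Its \emph{independent-depth} is the maximum size of an independent set of compound implications whose conclusions lie on a common walk of $G(\Sigma)$.
\item Its \emph{stride} is the maximum of $|(C'\setminus C)\cap Y|$ over the closed sets $C,C'$ such that $C'$ covers~$C$, and is zero if there is no such pair.
\item Its \emph{skeleton} is the digraph on $Y$ with an arc $(y,y')$, for $y\neq y'$, whenever $G(\Sigma)$ has a path from $y$ to $y'$ with no inner vertex in $Y$.
\end{itemize}
\end{definition}

The span of the skeleton is thus the maximum number of elements of $Y$ on a walk of $G(\Sigma)$.
The next lemma relates these notions.

\begin{lemma}\label{lem:walk}
If $C$ is closed and $x'\in\phi(C+x)\setminus C$, then $G(\Sigma)$ has a walk from $x$ to $x'$.
Consequently the independent-depth and the stride are at most the span of the skeleton, and the stride is at most one if $G(\Sigma)$ is acyclic.
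\end{lemma}

\begin{proof}
Let $R$ be the set of elements reachable from $x$, including $x$.
A premise inside $C\cup R$ either lies in $C$ or meets $R$, so its conclusion is in $C\cup R$.
Hence $C\cup R$ is closed and $x'\in R$.

If $C'$ covers $C$, then $\phi(C+x)=C'$ for all $x\in C'\setminus C$.
So the elements of $C'\setminus C$ are reachable from one another, which gives both bounds on the stride.
The bound on the independent-depth holds because independent implications have distinct conclusions.
\end{proof}

\section{Implicational bases of independent-width one}\label{sec:hard}

All our reductions start from a graph $\Gamma=(V,E)$ with $E\neq\emptyset$ and a partition of $V$ into nonempty classes $V_1,\dots,V_m$.
A \emph{full} stable set is one that meets every class.
Deciding whether one exists is {\sf NP}-hard.
Indeed, given a 3-CNF formula with $m$ clauses, let $V_j$ be the set of literal occurrences in the $j$-th clause, and join occurrences of opposite literals.
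A full stable set exists exactly when the formula is satisfiable, and the case $E=\emptyset$ is trivial.

Part~(b) below is Theorem~\ref{thm:hard}.
Part~(a) is a slight simplification of the construction of Babin~\cite{Bab26}, to whom the chain~\eqref{eq:chain} and the sets $B_j$ are due.
The point of~(b) is that the chain can be made reversible without affecting the reduction.

\begin{theorem}\label{thm:chain}
\Dual{} is co{\sf NP}-complete for bases of dimension two in each of the following cases:
\begin{enumerate}
\item[(a)] the implication-graph is acyclic and the skeleton is a path;
\item[(b)] the independent-width is one.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X=V\cup\{y_0,\dots,y_m\}$ and consider the implications
\begin{align}
\{u,v\}&\to y_0 && (uv\in E),\label{eq:edge}\\
\{y_{j-1},v\}&\to y_j && (j\in[m],\ v\in V_j),\label{eq:chain}\\
\{y_j\}&\to y_{j-1} && (j\in[m]).\label{eq:back}
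\end{align}
For~(a), let $\Sigma$ consist of~\eqref{eq:edge} and~\eqref{eq:chain}.
Then $G(\Sigma)$ is acyclic and the skeleton is the path $y_0,\dots,y_m$.
For~(b), let $\Sigma$ consist of all three types.
Take two implications with conclusions $y_i$ and $y_j$, where $i\leq j$.
The closure of the premise of the second contains $y_j$, and hence $y_i$ by~\eqref{eq:back}.
So no independent set contains two implications.
As $\phi(\emptyset)=\emptyset$, the independent-width is one.

In both cases we set
\[
B_j=X\setminus(V_j\cup\{y_j,\dots,y_m\}),\qquad \B^+=\{B_1,\dots,B_m\},\qquad \B^-=\{\phi(\{y_m\})\}.
\]
Every implication whose conclusion is outside $B_j$ has a premise element outside $B_j$, so $B_j$ is closed.
The family $\B^+$ is an antichain, because $V_i\subseteq B_j$ if and only if $i\neq j$.
The two families are separated since $y_m$ lies in no $B_j$.
We claim that a witness exists if and only if $\Gamma$ has a full stable set.

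A full stable set contains no premise, so it is closed.
It avoids $y_m$ and lies in no $B_j$, and is therefore a witness.

Conversely, let $W$ be a witness.
Then $y_m\notin W$.
Suppose that $W$ contains some $y_i$, and take $i<m$ as large as possible.
Since $y_{i+1}\notin W$, the set $W$ avoids $V_{i+1}$ by~\eqref{eq:chain}.
Hence $W\subseteq B_{i+1}$, a contradiction.
Therefore $W\subseteq V$.
It is stable by~\eqref{eq:edge}, and it meets each $V_j$ because $W\not\subseteq B_j$.
\end{proof}

The construction also locates the error in~\cite{DN20}.
Corollary~4.6 there asserts that, for independent-width $k$, the hypergraph $\{X\setminus B\mid B\in\B^+\}$ has at most $|\Sigma|^k|\B^-|$ minimal transversals.
In case~(b), let $\Gamma$ be complete, with $m\geq 2$ classes of size two.
The antichains are then dual, $|\B^-|=1$ and $|\Sigma|=O(m^2)$.
Yet each of the $2^m$ sets with one vertex per class is a minimal transversal.
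The argument for~\cite[Theorem~4.5]{DN20} accounts only for implications whose premise lies in the transversal itself, whereas the premises in~\eqref{eq:chain} contain derived elements.
The hardness theorem of~\cite{DN20} is not affected, and its time bound for interval orders holds by~\cite{Elb22}.

\begin{corollary}\label{cor:eth}
Assume ETH, and let $\varepsilon,c>0$.
Then \Dual{} cannot be solved in time $2^{O(k^{1-\varepsilon}\log^c N)}$ for acyclic bases of independent-width at most $k$ whose skeleton has span at most $k$.
Nor can it be solved in time $2^{O(s^{1-\varepsilon}\log^c N)}$ for bases of independent-width one and stride at most $s$.
\end{corollary}

\begin{proof}
A formula with $m$ clauses gives instances with $N=O(m^2)$ and only $m+1$ distinct conclusions, so we may take $k=s=m+1$.
Either algorithm would decide satisfiability in time $2^{o(m)}$, contrary to ETH~\cite{IPZ01}.
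\end{proof}

\section{Implicational bases of bounded independent-depth and stride}\label{sec:main}

We first reduce both problems to finding a witness, in the manner of~\cite{BI95}.
For a closed set $W$, let $\Sigma_W$ be the base on ground set $W$ formed by the implications whose premise lies in $W$.
Its closed sets are the closed subsets of $W$, its closure operator is the restriction of $\phi$, and $G(\Sigma_W)$ is a subgraph of $G(\Sigma)$.
Hence passing to $\Sigma_W$ does not increase the independent-depth, the stride, or the span of the skeleton.
By a \emph{witness search} we mean finding a witness for two separated families, or reporting that there is none.

\begin{lemma}\label{lem:enum}
\Dual{} and \DualEnum{} can be solved in time polynomial in $N$, apart from polynomially many witness searches on instances of size at most $N$ over bases of the form~$\Sigma_W$.
\end{lemma}

\begin{proof}
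For \Dual{}, one search over $\Sigma=\Sigma_X$ suffices.
For \DualEnum{}, we maintain a family $\F\subseteq\B^-$, initially empty.
Every member of $\B^-\setminus\F$ is a witness for $(\B^+,\F)$, so we are done if this pair has no witness.
Otherwise let $W$ be one.
The families $\{B\cap W\mid B\in\B^+\}$ and $\{W\}$ are separated in $\LL(\Sigma_W)$.
Their witnesses are the closed proper subsets of $W$ contained in no member of $\B^+$.
As long as there is such a set, we replace $W$ by it.
After at most $|X|$ replacements, $W$ belongs to $\B^-\setminus\F$, and we add it to $\F$.
\end{proof}

For the rest of the section we fix a base $(X,\Sigma)$ and separated families $\B^+,\B^-$.
We say that a set $B$ \emph{misses} a set $P$ if $P\not\subseteq B$.
The search will guess parts of an inclusion-wise maximal witness until every member of $\B^+$ misses one of them.
The following definition says what it needs.

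\begin{definition}
Let $\lambda\geq1$.
A family $\PP\subseteq 2^X$ is \emph{$\lambda$-blocking} if the following holds for every maximal witness $W$, every $q\in X\setminus W$, and every nonempty $\B\subseteq\B^+$ all of whose members contain $q$: some $P\in\PP$ with $P\subseteq W$ is missed by at least $|\B|/\lambda$ members of $\B$.
\end{definition}

\begin{algorithm}[ht]
$\B_U\leftarrow\{B\in\B^+\mid U\subseteq B\}$\;
\eIf{$\B_U=\emptyset$}{
  \lIf{$\phi(U)$ is a witness}{output it and halt}
}{
  $Q\leftarrow\{x\in X\mid x \text{ lies in more than half of the members of } \B_U\}$\;
  \lIf{$Q$ is a witness}{output it and halt}
  \ForEach{$P\in\PP\cup\{\{x\}\mid x\in X\}$}{
    \If{at least $|\B_U|/(2\lambda)$ members of $\B_U$ miss $P$}{\textsc{Search}$(U\cup P)$\;}
  }
}
\caption{The procedure \textsc{Search}$(U)$, for a $\lambda$-blocking family $\PP$.}\label{algo:search}
\end{algorithm}

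\begin{lemma}\label{lem:search}
Given $\lambda$ and a $\lambda$-blocking family $\PP$, a witness search can be done in time $(|\PP|+N)^{O(\lambda\log N)}$.
\end{lemma}

\begin{proof}
We run Algorithm~\ref{algo:search} with $U=\emptyset$.
Each recursive call multiplies $|\B_U|$ by at most $1-1/(2\lambda)$, so the depth is $O(\lambda\log N)$.
Each call makes at most $|\PP|+|X|$ further calls, and the time bound follows.
Only witnesses are output.

Suppose that a witness exists, and let $W$ be a maximal one.
It suffices to show that a call with $U\subseteq W$ either outputs a witness or has a recursive call whose argument is again inside $W$.
If $\B_U=\emptyset$, then $\phi(U)\subseteq W$ is a witness.
Otherwise, if $Q=W$, then $W$ is output.
If there is $x\in W\setminus Q$, then at least half of $\B_U$ misses $P=\{x\}$.
In the remaining case there is $q\in Q\setminus W$.
More than half of the members of $\B_U$ contain $q$.
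Applying the definition to them, we obtain $P\in\PP$ with $P\subseteq W$ that is missed by at least $|\B_U|/(2\lambda)$ members of $\B_U$.
\end{proof}

It remains to construct a small blocking family.
Adding an element $q$ to a maximal witness $W$ generates a member of $\B^-$, possibly through a long derivation.
We cut such a derivation into short steps, so that the part of $W$ used by each step can be guessed.

A \emph{step} of length $r\geq 0$ is a tuple $\sigma=(e;\,A_1\to y_1,\dots,A_r\to y_r)$ made of an element $e\in X$, its \emph{start}, and of $r$ compound implications with distinct conclusions.
We associate with it the sets
\[
T_j(\sigma)=\psi(e)\cup\psi(y_1)\cup\dots\cup\psi(y_j)\quad(0\leq j\leq r),
\qquad
\guard(\sigma)=\bigcup_{j=1}^{r}\big(A_j\setminus T_{j-1}(\sigma)\big),
\]
and we put $T(\sigma)=T_r(\sigma)$.
Every premise of $\sigma$ lies in $\guard(\sigma)\cup T(\sigma)$.
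These sets can be computed from $\sigma$ without knowing $W$.

\begin{lemma}\label{lem:steps}
Suppose that $\Sigma$ has stride at most $s$.
Let $W$ be closed and $q\in X\setminus W$.
There are steps $\sigma_1,\dots,\sigma_t$, with $t\geq1$, each of length at most $s+1$ and all but the last of positive length, with the following properties.
Here $z_0=q$, and $z_i$ is the last conclusion of $\sigma_i$ for $1\leq i<t$.
\begin{enumerate}
\item[(i)] For every $i\in[t]$, the start of $\sigma_i$ lies in $\psi(z_{i-1})$, and $\guard(\sigma_i)\subseteq W$.
\item[(ii)] The set $W\cup T(\sigma_t)$ is closed and strictly contains $W$.
\item[(iii)] All conclusions of the steps lie on a common walk of $G(\Sigma)$.
\item[(iv)] If $\sigma_i$ and $\sigma_{i'}$ share a conclusion, then $|i-i'|\leq 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\notin W$ write $\langle x\rangle=\phi(W+x)$.
Call $e\notin W$ \emph{reduced} if $\langle x\rangle=\langle e\rangle$ for all $x\in\psi(e)\setminus W$.
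For every $x\notin W$, the set $\psi(x)\setminus W$ contains a reduced element: take $e$ in it with $\langle e\rangle$ minimal.
Let $e_1$ be a reduced element of $\psi(q)\setminus W$.

Given a reduced element $e_i$, we build a step $\sigma_i$ with start $e_i$.
Let
\[
K=\{x\in X\setminus W\mid \langle x\rangle=\langle e_i\rangle\}.
\]
We have $|K\cap Y|\leq s$.
Indeed, let $C$ be a maximal closed set with $W\subseteq C\subsetneq\langle e_i\rangle$.
Then $\langle e_i\rangle$ covers $C$, and $K\subseteq\langle e_i\rangle\setminus C$.

Start from $T_0=\psi(e_i)$, which lies in $W\cup K$ as $e_i$ is reduced.
As long as $T_j\subseteq W\cup K$ and $W\cup T_j$ is not closed, choose an implication $A_{j+1}\to y_{j+1}$ with premise inside $W\cup T_j$ and conclusion outside it, and put $T_{j+1}=T_j\cup\psi(y_{j+1})$.
This implication is compound, since $W\cup T_j$ is closed under the simple ones.
The conclusions are distinct and outside $W$, and every $T_j$ lies in $\langle e_i\rangle$.
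All conclusions except possibly the last belong to $K\cap Y$.
So the process stops after $r\leq s+1$ implications, and defines a step $\sigma_i$ with $\guard(\sigma_i)\subseteq W$.

If $T_r\subseteq W\cup K$, then $W\cup T_r$ is closed and contains $e_i\notin W$, and we stop with $t=i$.
Otherwise $r\geq1$, and $\psi(y_r)$ contains an element $x\notin W\cup K$.
Then $\langle x\rangle\subsetneq\langle e_i\rangle$.
We continue with a reduced element $e_{i+1}\in\psi(x)\setminus W$.
It lies in $\psi(y_r)$, and
\begin{equation}\label{eq:descent}
\langle e_i\rangle\supseteq\langle y_1\rangle\supseteq\dots\supseteq\langle y_r\rangle\supseteq\langle e_{i+1}\rangle,
\qquad
\langle e_{i+1}\rangle\neq\langle e_i\rangle,
\end{equation}
because $y_1,\dots,y_{r-1}\in K$.
Hence the construction ends, and (i) and (ii) hold.

The inclusions in~\eqref{eq:descent} up to $\langle y_r\rangle$ also hold for the last step.
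So the sets $\langle y\rangle$ do not increase as $y$ runs through all the conclusions in order.
By Lemma~\ref{lem:walk}, each conclusion is reachable from the previous one, which gives~(iii).
Finally, a conclusion $y$ of both $\sigma_i$ and $\sigma_{i'}$ with $i'\geq i+2$ would satisfy
$\langle e_{i+1}\rangle\subseteq\langle y\rangle\subseteq\langle e_{i'}\rangle\subsetneq\langle e_{i+1}\rangle$.
This is impossible, and (iv) follows.
\end{proof}

The number $t$ of steps is not bounded by this lemma, so we cannot guess them all.
The next lemma shows that one guess is enough to make progress.

\begin{lemma}\label{lem:blocking}
Suppose that $\Sigma$ has independent-depth at most $k$ and stride at most $s$.
Let $\PP$ consist of the sets $\guard(\sigma)$ and $F\setminus T(\sigma)$, where $\sigma$ is a step of length at most $s+1$ and $F\in\B^-$.
Then $\PP$ is $\lambda$-blocking for $\lambda=1+k(6s+3)$.
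\end{lemma}

\begin{proof}
Let $W$ be a maximal witness, let $q\notin W$, and let $\B\subseteq\B^+$ be a nonempty family whose members contain $q$.
Take $\sigma_1,\dots,\sigma_t$ and $z_0,\dots,z_{t-1}$ from Lemma~\ref{lem:steps}, and let $Z\subseteq Y$ be the set of all conclusions of these steps.
By~(i) we have the following fact.
\begin{itemize}
\item[$(*)$] A closed set containing $z_{i-1}$ and the first $j$ conclusions of $\sigma_i$ contains $T_j(\sigma_i)$.
\end{itemize}

By~(ii) and the maximality of $W$, the closed set $W\cup T(\sigma_t)$ is not a witness.
It lies in no member of $\B^+$, so it contains some $F\in\B^-$.
Put
\[
P_0=F\setminus T(\sigma_t),\qquad P_i=\guard(\sigma_i)\quad(i\in[t]).
\]
All these sets belong to $\PP$ and lie in $W$.
Let $h$ be the maximum, over $0\leq i\leq t$, of the number of members of $\B$ that miss $P_i$.
We must show that $|\B|\leq\lambda h$.
Let $\B'$ be the family of members of $\B$ containing $P_0$.
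Since $|\B|\leq h+|\B'|$, it suffices to prove
\begin{equation}\label{eq:goal}
|\B'|\leq k(6s+3)h,
\end{equation}
and we may assume that $\B'\neq\emptyset$.

We first assign an implication to each $B\in\B'$.
The set $B$ misses $Z$.
Otherwise it would contain $T(\sigma_t)$ by~$(*)$, and hence $F$, although the families are separated.
Let $M_B$ be maximal among the closed sets that contain $B$ and miss $Z$.
As $M_B\neq X$, some closed set covers $M_B$, and this set contains $Z$.
Therefore
\begin{equation}\label{eq:few}
1\leq|Z\setminus M_B|\leq s.
\end{equation}
List the implications of $\sigma_1,\dots,\sigma_t$ in order.
Let $A_B\to y_B$ be the first whose conclusion is outside $M_B$, and say that it is the $j$-th implication of the step $\sigma_{i(B)}$.
The set $M_B$ contains $q$ and all earlier conclusions, so it contains $T_{j-1}(\sigma_{i(B)})$ by~$(*)$.
It misses $A_B$, since it is closed.
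Hence $M_B$ misses $P_{i(B)}$, and so does $B$.
It follows that $h\geq1$, and that
\begin{equation}\label{eq:fibre}
\text{each } i\in[t] \text{ equals } i(B) \text{ for at most } h \text{ members } B\in\B'.
\end{equation}

We now show that many of these implications are independent.
Say that $B$ \emph{damages} $\sigma_i$ if $z_{i-1}$ or some conclusion of $\sigma_i$ is outside $M_B$.
Recall that $z_0=q\in M_B$.
By~(iv), an element of $Z\setminus M_B$ is a conclusion of one step or of two consecutive steps.
It can be responsible for damage only to these steps and to the next one.
By~\eqref{eq:few}, each $B\in\B'$ thus damages at most $3s$ steps.

Call an ordered pair $(B,B')$ of distinct members of $\B'$ a \emph{conflict} if $B$ misses $P_{i(B')}$ or $B$ damages $\sigma_{i(B')}$.
For a fixed $B'$, at most $h$ sets $B$ give a conflict of the first kind.
For a fixed $B$, at most $3sh$ sets $B'$ give a conflict of the second kind, by~\eqref{eq:fibre}.
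So the graph on $\B'$ that joins two members when they form a conflict in either order has average degree at most $(6s+2)h$.
By Tur\'an's theorem, a graph with $n$ vertices and average degree $d$ has a stable set of size at least $n/(d+1)$.
We obtain a family $\I\subseteq\B'$ without conflicts such that
\[
|\I|\geq\frac{|\B'|}{(6s+2)h+1}\geq\frac{|\B'|}{(6s+3)h}.
\]

Let $B,B'\in\I$ be distinct.
Then $M_B$ contains $P_{i(B')}$, and it contains $T(\sigma_{i(B')})$ by~$(*)$.
Hence $A_{B'}\subseteq M_B$.
As $M_B$ misses $A_B$, the implications assigned to the members of $\I$ are distinct.
Moreover, for every $B\in\I$,
\[
\phi\Big(\bigcup_{B'\in\I\setminus\{B\}}A_{B'}\Big)\subseteq M_B\qquad\text{and}\qquad y_B\notin M_B.
\]
These implications are therefore independent.
They are compound, and their conclusions lie on a common walk by~(iii).
Thus $|\I|\leq k$, which gives~\eqref{eq:goal}.
\end{proof}

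\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $|X|(|\Sigma|+1)^{s+1}$ steps of length at most $s+1$.
So the family $\PP$ of Lemma~\ref{lem:blocking} has size $N^{O(s)}$ and can be listed in time $N^{O(s)}$.
It is $\lambda$-blocking with $\lambda\leq 10ks$.
By Lemma~\ref{lem:search}, a witness search takes time $N^{O(ks^2\log N)}$.
The same holds for each base $\Sigma_W$, and Lemma~\ref{lem:enum} completes the proof.
\end{proof}

\begin{corollary}
For convex geometries given by bases of independent-depth at most $k$, where $k\geq 1$, \Dual{} and \DualEnum{} can be solved in time $N^{O(k\log N)}$.
This applies in particular to those given by bases of independent-width at most~$k$.
\end{corollary}

Blocking families settle two further cases of convex geometries, with no assumption on independence.
A base is \emph{direct} if, for every $U\subseteq X$, each element of $\phi(U)\setminus U$ is the conclusion of an implication with premise inside $U$.
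The \emph{Carath\'eodory number} is at most $c$ if each element of $\phi(U)$ lies in $\phi(A)$ for some $A\subseteq U$ with $|A|\leq c$.

\begin{proposition}
For convex geometries, \Dual{} and \DualEnum{} can be solved in time $N^{O(\log N)}$ if the base is direct, and in time $N^{O(c\log N)}$ if the Carath\'eodory number is at most a given $c\geq1$.
\end{proposition}

\begin{proof}
Let $W$ be a maximal witness and $q\notin W$.
Some closed set $W+e$ covers $W$ and lies in $\phi(W+q)$.
It contains some $F\in\B^-$.
There is $A\subseteq W+q$ with $e\in\phi(A)$, where $A$ is $\{q\}$ or a premise in the first case, and $|A|\leq c$ in the second.
The set $P=(A\setminus\{q\})\cup(F\setminus\{e\})$ lies in $W$, and $F\subseteq\phi(P+q)$.
Hence every member of $\B^+$ containing $q$ misses $P$.
The sets of this form make up a $1$-blocking family of size $N^{O(1)}$, respectively $N^{O(c)}$.
The hypotheses pass from $\Sigma$ to its restrictions to closed sets, so Lemmas~\ref{lem:enum} and~\ref{lem:search} apply.
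\end{proof}

\section{Implicational bases with a restricted skeleton}\label{sec:dichotomy}

We show that a class of unbounded span closed under subgraphs contains one of two kinds of digraphs, and that both kinds make the problem hard.
The first kind is the paths, which were treated in Theorem~\ref{thm:chain}.

For $m,\alpha\geq1$ and $\beta\geq0$, the \emph{flower} $\Phi(m,\alpha,\beta)$ is built from $m+1$ vertex-disjoint paths.
One of them, the \emph{stem}, has $\beta$ arcs and goes from a vertex $p$ to a vertex $r$; thus $p=r$ if $\beta=0$.
The others, the \emph{petals}, have $\alpha$ vertices each.
For every petal we add an arc from $r$ to its first vertex, and an arc from its last vertex to $p$.

\begin{lemma}\label{lem:unavoidable}
Let $\D$ be a class of digraphs that is closed under subgraphs and has unbounded span.
Then $\D$ contains all paths, or there are $\alpha,\beta$ such that $\D$ contains $\Phi(m,\alpha,\beta)$ for all~$m$.
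\end{lemma}

\begin{proof}
Suppose that $\D$ does not contain all paths.
Then for some $\ell$, no member of $\D$ has a path with more than $\ell$ vertices.
A walk never returns to a strong component that it has left.
So it can be shortened, inside each component, to a path that meets the same components.
Hence a walk meets at most $\ell$ components, and $\D$ contains arbitrarily large strongly connected digraphs.

We use the following fact twice: for $d\geq2$, a rooted tree with at most $\ell$ levels and more than $d^{\ell}$ vertices has a vertex with more than $d$ children.
Fix $m\geq2$, let $\mu=(\ell m)^{\ell}$, and take a strongly connected member of $\D$ with more than $\mu^{\ell}$ vertices.
Applying the fact to a spanning out-tree, we find a vertex $r$ with a set $R$ of more than $\mu$ out-neighbors other than $r$.
Now take a spanning in-tree rooted at $r$, and keep only its paths from $R$ to $r$.
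The resulting tree has more than $\mu$ vertices, and its leaves are in $R$.
It has a vertex $p$ with more than $\ell m$ children.

For each of these children, choose a path of the tree from a leaf to that child.
These paths are disjoint from one another and from the path of the tree from $p$ to $r$.
Each has at most $\ell$ vertices, so $m$ of them have the same number $\alpha$ of vertices.
They are the petals of a flower $\Phi(m,\alpha,\beta)\in\D$ with $\alpha,\beta\leq\ell$.
Some pair $(\alpha,\beta)$ occurs for infinitely many $m$, and deleting petals gives all values of $m$.
\end{proof}

For $\alpha=1$ and $\beta=0$, the next reduction is essentially that of~\cite[Theorem~3.1]{DN20}, which in turn comes from~\cite{KSS00}.

\begin{lemma}\label{lem:flower}
For all fixed $\alpha\geq1$ and $\beta\geq0$, \Dual{} is co{\sf NP}-complete for bases of dimension two whose skeleton is $\Phi(m,\alpha,\beta)$ for some $m$.
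\end{lemma}

\begin{proof}
Let $\Gamma$ and $V_1,\dots,V_m$ be as in Section~\ref{sec:hard}, and let $\Phi=\Phi(m,\alpha,\beta)$.
Let $R_j$ be the vertex set of the $j$-th petal, $a_j$ its first vertex, and $a'_j$ its last vertex.
The ground set $X$ consists of $V$, the vertices of $\Phi$, and one more element $g$.
The implications are
\begin{align*}
\{u,v\}&\to r && (uv\in E),\\
\{r,v\}&\to a_j && (j\in[m],\ v\in V_j),\\
\{x,g\}&\to x' && ((x,x') \text{ an arc of } \Phi \text{ with } x\neq r).
\end{align*}
All of them are compound, their conclusions are the vertices of $\Phi$, and the skeleton is $\Phi$.
Let $F=\phi(\{g,a'_1,\dots,a'_m\})$ and
\[
\B^+=\{X\setminus\{g\}\}\cup\{X\setminus(V_j\cup R_j)\mid j\in[m]\},\qquad \B^-=\{F\}.
\]
No element of $V+g$ is a conclusion, and every implication with conclusion in $R_j$ has a premise meeting $V_j\cup R_j$.
So the members of $\B^+$ are closed.
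Their complements are pairwise disjoint and each meets $F$.
Hence $\B^+$ is an antichain and the families are separated.

If $S$ is a full stable set of $\Gamma$, then $S+g$ contains no premise, misses $F$, and lies in no member of $\B^+$.
It is therefore a witness.

Conversely, let $W$ be a witness.
Then $g\in W$, and $W$ meets every set $V_j\cup R_j$.
Suppose that $W$ contains a vertex of $\Phi$.
Following a path from that vertex to $r$, the third type of implications gives $r\in W$.
By the second type, $W$ then meets every $R_j$.
By the third type again, it contains every $a'_j$.
So $F\subseteq W$, a contradiction.
Thus $W$ contains no vertex of $\Phi$.
It follows that $W\cap V$ meets every $V_j$, and it is stable because $r\notin W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The second statement follows from Lemma~\ref{lem:unavoidable}, Theorem~\ref{thm:chain}(a) and Lemma~\ref{lem:flower}.

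For the first, suppose that the skeleton has span at most $w$.
By Lemma~\ref{lem:walk}, Theorem~\ref{thm:main} applies with $k=s=w$ and already gives quasi-polynomial time.
To obtain the stated exponent, consider the steps $\sigma_1,\dots,\sigma_t$ in the proof of Lemma~\ref{lem:blocking}.
By Lemma~\ref{lem:steps}(iii) they have at most $w$ distinct conclusions.
By~(iv) their total length is at most $2w$, and so $t\leq 2w+1$.
The set $P=P_0\cup\dots\cup P_t$ lies in $W$, and it is determined by these steps and by $F$.
It thus belongs to a family of $N^{O(w)}$ sets that can be listed without knowing $W$.
We showed that each $B\in\B$ misses $P_0$ or $P_{i(B)}$, so each $B\in\B$ misses $P$.
This family is therefore $1$-blocking, and Lemmas~\ref{lem:enum} and~\ref{lem:search} give the bound $N^{O(w\log N)}$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

Bounded independent-width alone leaves dualization co{\sf NP}-complete.
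Together with bounded stride it makes the problem quasi-polynomial, even when independence is measured only along walks.
For classes of skeletons closed under subgraphs, long paths and large flowers are the only causes of co{\sf NP}-hardness, unless {\sf NP} has quasi-polynomial time algorithms.

Several questions remain.
The exponent in Theorem~\ref{thm:main} is quadratic in the stride, while Corollary~\ref{cor:eth} only requires it to be about linear.
For fixed $k$ and $s$ we obtain $N^{O(\log N)}$, and we do not know whether the bound $N^{o(\log N)}$ stated in~\cite{DN20} holds for convex geometries of bounded independent-width, or whether that case reduces to hypergraph dualization in polynomial time.
Finally, the skeleton depends on the chosen base.
It would be interesting to have a counterpart of Theorem~\ref{thm:dichotomy} that refers only to the lattice, for instance for varieties of lattices.

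\begin{thebibliography}{KKW26}

\bibitem[Bab26]{Bab26}
M.~Babin.
Completeness of canonical closure representations is coNP-complete.
arXiv:2607.18534, 2026.

\bibitem[BI95]{BI95}
J.~C. Bioch and T.~Ibaraki.
Complexity of identification and dualization of positive Boolean functions.
\emph{Information and Computation}, 123(1):50--63, 1995.

\bibitem[BK17]{BK17}
M.~A. Babin and S.~O. Kuznetsov.
Dualization in lattices given by ordered sets of irreducibles.
\emph{Theoretical Computer Science}, 658:316--326, 2017.

\bibitem[BM09]{BM09}
E.~Boros and K.~Makino.
A fast and simple parallel algorithm for the monotone duality problem.
In \emph{ICALP 2009}, pages 183--194. Springer, 2009.

\bibitem[DN20]{DN20}
O.~Defrain and L.~Nourine.
Dualization in lattices given by implicational bases.
\emph{Theoretical Computer Science}, 814:169--176, 2020.
Statements and numbering are quoted from arXiv:1901.07503.

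\bibitem[DNV21]{DNV21}
O.~Defrain, L.~Nourine, and S.~Vilmin.
Translating between the representations of a ranked convex geometry.
\emph{Discrete Mathematics}, 344(7):112399, 2021.

\bibitem[DOV25]{DOV25}
O.~Defrain, A.~Ohana, and S.~Vilmin.
Enumerating the irreducible closed sets of an acyclic implicational base of bounded degree.
In \emph{ISAAC 2025}, LIPIcs 359, article~24, 2025.

\bibitem[EJ85]{EJ85}
P.~H. Edelman and R.~E. Jamison.
The theory of convex geometries.
\emph{Geometriae Dedicata}, 19:247--270, 1985.

\bibitem[Elb09]{Elb09}
K.~Elbassioni.
Algorithms for dualization over products of partially ordered sets.
\emph{SIAM Journal on Discrete Mathematics}, 23(1):487--510, 2009.

\bibitem[Elb22]{Elb22}
K.~Elbassioni.
On dualization over distributive lattices.
\emph{Discrete Mathematics and Theoretical Computer Science}, 24(2), article~7, 2022.

\bibitem[EMG08]{EMG08}
T.~Eiter, K.~Makino, and G.~Gottlob.
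Computational aspects of monotone dualization: A brief survey.
\emph{Discrete Applied Mathematics}, 156(11):2035--2049, 2008.

\bibitem[FK96]{FK96}
M.~L. Fredman and L.~Khachiyan.
On the complexity of dualization of monotone disjunctive normal forms.
\emph{Journal of Algorithms}, 21(3):618--628, 1996.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem[KKW26]{KKW26}
Y.~Kobayashi, K.~Kurita, and K.~Wasa.
An ETH-based quasipolynomial lower bound for Dualization.
arXiv:2610.11473, 2026.

\bibitem[KSS00]{KSS00}
D.~J. Kavvadias, M.~Sideri, and E.~C. Stavropoulos.
Generating all maximal models of a Boolean expression.
\emph{Information Processing Letters}, 74(3--4):157--162, 2000.

\bibitem[MBD26]{MBD26}
Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time.
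Preprint, arXiv:2612.11633, 2026.

\bibitem[NV21]{NV21}
L.~Nourine and S.~Vilmin.
Enumerating maximal consistent closed sets in closure systems.
arXiv:2102.04245, 2021.

\end{thebibliography}

\end{document}
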